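\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\risk}{\mathcal E}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Performance Limits of Distributed Estimation with Identical $M$-ary Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sensors that observe a bounded $d$-dimensional parameter in Gaussian or Laplacian noise of known variance $\sigma^2$. All of them apply the same $M$-ary probabilistic quantizer, without shared randomness. For $d=1$ and $M=2$, the error is known to stay of order $1/N$ even as the noise vanishes. For every $M\ge d+1$, we determine the minimax mean squared error over all quantizers and estimators, uniformly in $N$ and $\sigma$, up to constants that depend only on $d$ and $M$. It is the smaller of $1$ and
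$\sigma^2/N+N^{-(M-1)/d}\Lambda^{(M-1-d)/d}$, where $\Lambda$ is an explicit logarithm that differs for the two noise laws. In particular, a third symbol removes the $1/N$ floor of scalar one-bit systems. For $M=d+1$ we also find the exact zero-noise constant, which generalizes $4/\pi^2$. In vanishing Gaussian noise this constant can be approached when $d=1$, but no design approaches it when $d\ge2$.
\end{abstract}

\begin{IEEEkeywords}
Minimax estimation, identical quantizers, probabilistic quantization, distributed estimation
\end{IEEEkeywords}

\section{Introduction}
In distributed estimation, a fusion center (FC) must infer a parameter from short messages sent by many sensors. We study the location model
\begin{align}
X_i=\theta+W_i,\quad 1\le i\le N,\qquad \theta\in\Theta\triangleq[-1,1]^d,
\end{align}
where $N\ge2$ and the noise vectors are independent copies of a vector $W$ with known distribution. Unless stated otherwise, the coordinates of $W$ are independent, have mean zero and variance $\sigma^2$, and are either all Gaussian or all Laplacian. The value $\sigma=0$ is allowed.

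A typical application is a network of accurate, mass-produced sensors that all run the same program and send their reports without addresses. The designer needs to know how much accuracy this uniformity costs, and how large a message alphabet is needed to recover it.

\subsection{Identical $M$-ary quantizers}
A quantizer is a Borel map $\gamma$ from $\R^d$ to the probability vectors on $\{1,\ldots,M\}$. Sensor $i$ sends $Y_i=j$ with probability $\gamma_j(X_i)$, independently of the other sensors. The messages are then i.i.d.\ with distribution
\begin{align}
g(\theta)\triangleq\E\,\gamma(\theta+W).
\end{align}
The quantizer may depend on $N$ and on the noise law, but not on $i$. We write
\begin{align}
m\triangleq M-1,\qquad k\triangleq m-d,
\end{align}
and let $p(\theta)\in\R^m$ collect the first $m$ coordinates of $g(\theta)$.

\subsection{Transmission model}
The messages $\boldsymbol Y=(Y_1,\ldots,Y_N)$ reach the FC without error. There is no feedback and no shared randomness. The histogram of $\boldsymbol Y$ is a sufficient statistic, so our results also apply when the FC receives only the count of each symbol.

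\subsection{Performance metric}
Our metric is the minimax mean squared error (MSE)
\begin{align}
\risk(N,\sigma)\triangleq\inf_{\gamma,h}\ \sup_{\theta\in\Theta}\E_\theta|h(\boldsymbol Y)-\theta|^2,
\end{align}
where $h$ is any estimator, biased or not, and $|\cdot|$ is the Euclidean norm. Earlier work on this model mostly uses the maximum of the Cram\'er-Rao bound (CRB) over $\Theta$. When $m>d$, however, the surface $g(\Theta)$ can return close to itself. This causes large errors that the CRB does not register.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $M$ and may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Previous work}
For $d=1$ and $M=2$, Chen and Varshney \cite{CV} showed that the minimax CRB without noise is $4/(\pi^2N)$, and that a sine-shaped quantizer attains it. Kar, Chen and Varshney \cite{KCV} studied the noisy case, which is the starting point of this paper. They proved, under symmetry and moment conditions, that the sine quantizer loses more than a factor of two in vanishing noise, and they designed better quantizers numerically. They left performance limits in the presence of noise as an open problem. Identical quantizers have also been designed under maximin efficiency \cite{VTS} and Bayesian \cite{VHCV} criteria, both based on Fisher information. Zhang \emph{et al.} \cite{ZBKL} showed that a parameter is not identifiable when its dimension exceeds the degrees of freedom of the message distribution.

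If the sensors may use \emph{different} quantizers, the Gaussian minimax rate is known from Cai and Wei \cite{CW}; see also \cite{KD}. For $d=1$ and small $\sigma$, one bit per sensor then gives an MSE of order $\sigma^2/N$ once $N$ exceeds a multiple of $\log(1/\sigma)$. That scheme assigns different tasks to different sensors. We know of no corresponding characterization for identical quantizers.

Our constructions use ideas from analog coding with bandwidth expansion. Folding a long curve into a small region goes back to Shannon \cite{Sh}. Curves on tori appear in \cite{VC}, Cantor-type codes in \cite{TK}, and minimal-delay schemes with the optimal distortion exponent in \cite{KR}. In those problems the encoder sees the parameter itself. Here the signal map $g$ must be the convolution of a bounded function with the noise density, and this restriction changes the rate.

In this paper we determine the order of $\risk(N,\sigma)$ for all $N$ and $\sigma$, with no logarithmic gap. We give a simpler design that works for any known noise law. For $M=d+1$, we also find the exact zero-noise limit and decide when it can be approached in Gaussian noise.

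\section{Main Results}
If $M\le d$ and $\sigma>0$, then $p$ is a continuous map into $\R^m$ with $m<d$. The Borsuk--Ulam theorem gives a unit vector $\theta$ with $p(\theta)=p(-\theta)$, so $\risk(N,\sigma)\ge1$ for every $N$ (compare \cite{ZBKL}). From now on we assume $M\ge d+1$, that is, $k\ge0$.

\begin{definition}
The \emph{signal map} of a quantizer is
\begin{align}
F(\theta)\triangleq\sqrt N\big(\sqrt{g_1(\theta)},\ldots,\sqrt{g_M(\theta)}\big).
\end{align}
It takes values in an $m$-dimensional sphere of radius $\sqrt N$.
\end{definition}

\begin{definition}
The \emph{smoothing index} $\lambda$ and its logarithm are
\begin{align}
\lambda\triangleq e+\frac{\sigma^2N^{m/d}}{\nu_N},\qquad\Lambda\triangleq\log\lambda,
\end{align}
where $\nu_N=\log N$ for Gaussian noise and $\nu_N=\sqrt N$ for Laplacian noise.
\end{definition}

The first lemma turns quantizer design into a geometric problem. Part (a) is a standard two-point bound.

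\begin{lemma}\emph{(Error and separation:)}\label{lem:sep}
Fix any noise law and any quantizer.

(a) If some estimator has MSE at most $\delta^2$ throughout $\Theta$, then
\begin{align}
|\theta-\theta'|\le2\delta\exp\big(|F(\theta)-F(\theta')|^2\big)\label{eq:nec}
\end{align}
for all $\theta,\theta'\in\Theta$ with $|F(\theta)-F(\theta')|^2\le N$.

(b) If, for all $\theta,\theta'\in\Theta$,
\begin{align}
|\theta-\theta'|\le\delta\exp\Big(\frac{N|p(\theta)-p(\theta')|^2}{16m}\Big),\label{eq:suf}
\end{align}
then some estimator has MSE at most $C\delta^2$ throughout $\Theta$.
\end{lemma}

The proof is in Appendix \ref{app:sep}. Our main result solves this geometric problem.

\begin{theorem}\emph{(Performance limit of identical quantizers:)}\label{thm:main}
Assume $M\ge d+1$ and Gaussian or Laplacian noise. Then, for all $N\ge2$ and $\sigma\ge0$,
\begin{align}
\risk(N,\sigma)\asymp\min\Big\{1,\ \frac{\sigma^2}{N}+\frac{\Lambda^{k/d}}{N^{m/d}}\Big\}.\label{eq:main}
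\end{align}
\end{theorem}

The lower bound is proved in Appendix \ref{app:lower}. The quantizers that attain it are described in Section \ref{sec:design} and analyzed in Appendix \ref{app:upper}.

The term $\sigma^2/N$ is the error without quantization, and the second term is the cost of using one $M$-ary rule everywhere. The factor $\Lambda$ arises as follows. Noise prevents $F$ from folding sharply, so neighboring sheets of $F(\Theta)$ carry distant parameter values. By \eqref{eq:nec}, such sheets must be about $\sqrt\Lambda$ apart, and this uses up volume in each of the $k$ spare dimensions.

\emph{Example 1.1: Alphabet size needed for centralized accuracy:}
Let $\sigma=N^{-\alpha}$ with $\alpha>0$ fixed. By Theorem \ref{thm:main}, $\risk(N,\sigma)=\mathcal O(\sigma^2/N)$ if and only if
\begin{align}
M>1+d+2\alpha d.
\end{align}
Equality is not enough, since in that case $k>0$ and $\Lambda\asymp\log N$.

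For the smallest usable alphabet we can go beyond orders of magnitude. Let
\begin{align}
\mathcal V\triangleq\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)},\qquad\phi_d\triangleq4d\,\mathcal V^{-2/d}.
\end{align}
Thus $\phi_1=4/\pi^2$ and $\phi_2=4/\pi$.

\begin{theorem}\emph{(Zero-noise limit and its stability:)}\label{thm:const}
Assume $M=d+1$ and Gaussian noise.

(a) $\lim_N N\risk(N,0)=\phi_d$, and $\liminf_N N\risk(N,\sigma)\ge\phi_d$ for every $\sigma$.

(b) If $d=1$, then $\limsup_N N\risk(N,\sigma)\to\phi_1$ as $\sigma\to0$.

(c) If $d\ge2$, then
\begin{align}
\inf_{\sigma>0}\ \liminf_{N\to\infty}N\risk(N,\sigma)>\phi_d.
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:const}. Part (b) confirms that the loss of the sine quantizer found in \cite{KCV} can be removed by a better design. By part (c), for a vector parameter \emph{every} design suffers a loss. The reason is that the cube is flat, whereas the simplex with its Fisher metric is curved.

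\section{Quantizer design as a packing problem}\label{sec:design}
We first construct a well-separated map $p$ and then find a quantizer that produces it. If $Q:\R^d\to\R^m$ is Borel and $|Q|\le C$, then for a small constant $\kappa>0$,
\begin{align}
\gamma_j=\frac1M+\kappa Q_j\ \ (j\le m),\qquad\gamma_M=1-\sum_{j\le m}\gamma_j\label{eq:real}
\end{align}
is a quantizer, and $p_j(\theta)=1/M+\kappa\,\E Q_j(\theta+W)$.

\emph{Winding:} By a \emph{trigonometric map} we mean a real-valued finite sum $\sum_\xi a_\xi e^{\mathrm i\langle\xi,u\rangle}$ with vector coefficients and arbitrary real frequencies. The next lemma winds a long, thin slab into a bounded set of comparable volume.

\begin{lemma}\label{lem:wind}
Let $0\le a<m$ be an integer, $n=m-a$ and $A\ge1$. For $\eta=cA^{-a/n}$, there is a trigonometric map $V:\R^a\times\R^n\to\R^m$ such that
\begin{align}
|V(u)-V(u')|\ge c\min\{|u-u'|,\eta\}\label{eq:wind}
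\end{align}
on $[-A,A]^a\times[-\eta,\eta]^n$. The map has at most $3^m$ terms, and its coefficients and frequencies are bounded by $C$.
\end{lemma}

Low-frequency trigonometric maps can be deconvolved term by term. This gives a design that needs no moment or smoothness assumption on the noise.

\begin{proposition}\emph{(Arbitrary noise:)}\label{prop:any}
Assume $M\ge d+1$, and let $W$ have any known law with $P(|W|\le b)\ge3/4$. Then some quantizer and estimator have worst-case MSE at most
\begin{align}
C\Big(\frac{b^2}N+\frac{(\log N)^{k/d}}{N^{m/d}}\Big).
\end{align}
\end{proposition}

Lemma \ref{lem:wind} and Proposition \ref{prop:any} are proved in Appendix \ref{app:wind}.

\emph{Folding:} Winding alone leaves the same wide gap between all sheets. To replace $\log N$ by $\Lambda$, we first fold one coordinate along a curve with bounded curvature, most of whose gaps are narrow.

\begin{lemma}\label{lem:curve}
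Let $k\ge1$, $\lambda\ge e$, $\Lambda=\log\lambda$ and $w\ge44\lambda$. There is a unit-speed curve $z(t)$ in $[-w,w]^{k+1}$, of length at least $cw^{k+1}\Lambda^{-k/2}$, such that $z'$ is $(C/\lambda)$-Lipschitz and, for all $t,t'$,
\begin{align}
|t-t'|\le C\exp\big(C|z(t)-z(t')|^2\big).\label{eq:curve}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:curve}. The curve is a Hilbert path with unequal spacings, in which every edge carries nested double spirals.

\emph{Combined design:} We rescale the parameter to $x=L\theta$, fold $x_1$, and wind the other coordinates:
\begin{align}
H(x)\triangleq R\,V\Big(\frac{x_2}R,\ldots,\frac{x_d}R,\frac{z(x_1)}R\Big).\label{eq:H}
\end{align}
Here $R\asymp\sqrt N$ and $L^d\asymp R^m\Lambda^{-k/2}$. Appendix \ref{app:upper} treats the range in which Proposition \ref{prop:any} is not already sharp. It shows that $H$ can be deconvolved there up to a bounded error, and that the resulting MSE is at most $C/L^2$.

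\section{Illustrative Examples}
\emph{A ternary spiral:} For $d=1$, $M=3$, small $\sigma$ and large $N$, the design in Proposition \ref{prop:any} produces
\begin{align*}
p(\theta)=\big(\tfrac13,\tfrac13\big)+\kappa\Big(2+\sin\frac{\pi\theta}5\Big)(\cos2\pi A\theta,\ \sin2\pi A\theta),
\end{align*}
with $A\asymp\min\{1/\sigma,\sqrt{N/\log N}\}$. The radius identifies the turn of the spiral, and the angle locates $\theta$ within that turn. Once $N/\log N\ge\sigma^{-2}$, the MSE is of order $\sigma^2/N$. Every identical binary quantizer has worst-case MSE at least $c/N$.

\emph{Dependence on the noise law:} Table \ref{tab} evaluates Theorem \ref{thm:main} for a scalar parameter. For $3/4\le\alpha<1$, Gaussian and Laplacian noise of the same variance give different rates, although $\sigma^2/N$ is negligible in both cases.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Binary & Ternary, Gaussian & Ternary, Laplacian\\ \hline
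$0\le\alpha<1/2$ & $N^{-1}$ & $N^{-1-2\alpha}$ & $N^{-1-2\alpha}$\\
$1/2\le\alpha<3/4$ & $N^{-1}$ & $N^{-2}\log N$ & $N^{-2}\log N$\\
$3/4\le\alpha<1$ & $N^{-1}$ & $N^{-2}\log N$ & $N^{-2}$\\
$\alpha\ge1$ & $N^{-1}$ & $N^{-2}$ & $N^{-2}$\\ \hline
\end{tabular}
\caption{Order of the minimax MSE for $d=1$ and $\sigma=N^{-\alpha}$, with $\alpha$ fixed.}\label{tab}
\end{table}

\section{Conclusion}
We have determined the order of the minimax error of identical quantizers in Gaussian and Laplacian noise, for each fixed dimension and alphabet size. With $d+1$ symbols the error is at least of order $1/N$, however accurate the sensors are. Each further symbol lowers this floor by a factor $N^{-1/d}$, apart from the logarithm in \eqref{eq:main}.

The results have some limitations. The constants in Theorem \ref{thm:main} are not optimized, and we have not tracked their growth with $d$ and $M$. In particular, we do not compute the exact one-bit constant at a given $\sigma>0$, which is the quantity studied in \cite{KCV}. The designs also require a known noise law and error-free links.

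\appendices
\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}
(a) The Hellinger affinity of one message is
\[
\mathcal A=\sum_j\sqrt{g_j(\theta)g_j(\theta')}=1-\frac{|F(\theta)-F(\theta')|^2}{2N}.
\]
Multiply $|\theta-\theta'|\le|h(\boldsymbol y)-\theta|+|h(\boldsymbol y)-\theta'|$ by $\sqrt{P_\theta(\boldsymbol y)P_{\theta'}(\boldsymbol y)}$ and sum over $\boldsymbol y$. The Cauchy--Schwarz inequality gives
\begin{align}
|\theta-\theta'|\,\mathcal A^N\le2\delta.\label{eq:aff}
\end{align}
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, \eqref{eq:nec} follows.

(b) Let $\hat p$ hold the empirical frequencies of the first $m$ symbols. Choose $\hat\theta\in\Theta$ to minimize $|p(\hat\theta)-\hat p|$ to within $N^{-1/2}$. Then $|p(\hat\theta)-p(\theta)|^2\le8|\hat p-p(\theta)|^2+2/N$. With $Z=N|\hat p-p(\theta)|^2/m$, \eqref{eq:suf} gives $|\hat\theta-\theta|^2\le\delta^2e^{Z+1/4}$. By Hoeffding's inequality $P(Z>t)\le2me^{-2t}$, so $\E e^Z\le1+2m$.

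\section{Proof of Theorem \ref{thm:main}: lower bound}\label{app:lower}
Fix a quantizer and an estimator with worst-case MSE at most $\delta^2$, where $\delta>0$.

\emph{Step 1: The unquantized term.} Let $\sigma>0$. For both noise laws, shifting one coordinate by $t$ gives a Hellinger affinity of at least $e^{-t^2/(4\sigma^2)}$. Quantization cannot decrease the affinity. Taking $t=\min\{1,\sigma/\sqrt N\}$ in \eqref{eq:aff} yields $\delta^2\ge c\min\{1,\sigma^2/N\}$. This suffices for $\sigma>1$, because then $\Lambda\le C\log(N\sigma)$ and hence $N^{-m/d}\Lambda^{k/d}\le C\sigma^2/N$.

\emph{Step 2: A volume bound.} By \eqref{eq:nec} and $2e<6$,
\begin{align}
|\theta-\theta'|\ge6\delta\ \Longrightarrow\ |F(\theta)-F(\theta')|>1.\label{eq:unit}
\end{align}
The grid $\mathcal G=6\delta\Z^d\cap[-\frac12,\frac12]^d$ has at least $1/(12\delta)$ points along each axis. For $1\le r\le\sqrt N$, the sphere containing $F(\Theta)$ can be covered by $C(\sqrt N/r)^m$ sets of diameter at most $r$. Taking $r=1$ gives $\delta^2\ge cN^{-m/d}$.

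This proves the bound when $k=0$ or when $\lambda$ is bounded by a constant. We may therefore assume that $k\ge1$, that $0<\sigma\le1$, that $\lambda$ exceeds a large constant, and that $\delta^2\le N^{-m/d}\Lambda^{k/d}$. Since $\lambda\le e+2N^{m/d}$, $N$ is also large and $\Lambda\le C\log N$. It follows that
\begin{align}
\frac{\delta^2\nu_N}{\sigma^2}\le\frac{\Lambda^{k/d}}{\lambda-e}\le\lambda^{-1/2},\qquad\delta\log N\le\lambda^{-1/4}.\label{eq:small}
\end{align}
Put $s=\lambda^{1/(8(d+2))}$, so that $s\delta\le1/2$.

\emph{Step 3: Regular segments.} Let $\theta\in\mathcal G$ and $v\in6\delta\Z^d$ with $0<|v|\le s\delta$. The segment $[\theta,\theta+v]$ lies in $\Theta$. Call it \emph{regular} if, along it, $F$ stays within distance $1/4$ of a curve $\widetilde F$ all of whose coordinates are monotone.

Cut a regular segment into $\lfloor|v|/(6\delta)\rfloor\ge|v|/(12\delta)$ equal parts. By \eqref{eq:unit}, the increment of $\widetilde F$ over each part has $\ell^1$ norm at least $1/2$. By monotonicity these norms add. Hence
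\begin{align}
|F(\theta+v)-F(\theta)|\ge\frac{|v|}{24\sqrt M\,\delta}-\frac12.\label{eq:lin}
\end{align}

\emph{Step 4: Most segments are regular.} Fix $v$. We claim that the fraction of $\theta\in\mathcal G$ for which $[\theta,\theta+v]$ is not regular is at most
\begin{align}
Cs^2\lambda^{-1/4}.\label{eq:frac}
\end{align}
The segments join end to end into straight intervals of total length $|v||\mathcal G|$. Each interval starts at a point $\theta\in\mathcal G$ with $\theta-v\notin\mathcal G$, so there are at most $C|v||\mathcal G|$ intervals.

\emph{Gaussian noise.} For a unit vector $u$, the function $\zeta\mapsto g_j(\theta+\zeta u)$ is entire. The Gaussian integral and $0\le\gamma_j\le1$ bound its modulus by $e^{|\zeta|^2/(2\sigma^2)}$. Let $T=\sigma\sqrt{\log N}$. By Cauchy's estimates on $|\zeta|=2T$, the Taylor polynomial $P_j$ of degree $D$ has error at most $N^22^{-D}$ on $[0,T]$. Choose $D\le C\log N$ so that this is at most $1/(16MN)$. Then the curve with coordinates $\widetilde F_j=\sqrt{N\max\{P_j,0\}}$ is within $1/4$ of $F$.

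Cut an interval of length $\ell$ into at most $\ell/T+1$ windows of length at most $T$. In each window, mark the endpoints and the critical points of the nonconstant $P_j$. This makes at most $C\log N$ marks per window. A segment with no mark in its interior is regular. The fraction of other segments is therefore at most
\[
C|v|\Big(\frac{\sqrt{\log N}}\sigma+\log N\Big),
\]
and \eqref{eq:small} gives \eqref{eq:frac}.

\emph{Laplacian noise.} The logarithm of the noise density $f$ is concave and $(C/\sigma)$-Lipschitz. Thus
\[
f(x+y)+f(x-y)\le2\cosh(C|y|/\sigma)f(x).
\]
Each $g_j$ inherits this inequality, and $\log g_j$ is $(C/\sigma)$-Lipschitz unless $g_j\equiv0$. So $F_j$ is $(C\sqrt N/\sigma)$-Lipschitz, and
\[
F_j(\theta+y)+F_j(\theta-y)\le2\sqrt{\cosh(C|y|/\sigma)}\,F_j(\theta).
\]
Along any line, it follows that $F_j''\le C\sqrt N/\sigma^2$ as a measure. The total variation of $F_j'$ on an interval of length $\ell$ is then at most $C\sqrt N(\ell/\sigma^2+1/\sigma)$. Summed over $j$ and over all intervals, this is at most $C|v||\mathcal G|\sqrt N/\sigma^2$.

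If the summed variation inside a segment is at most $1/(4|v|)$, then $F$ is within $1/4$ of its affine interpolant there, and the segment is regular. The fraction of other segments is at most $C|v|^2\sqrt N/\sigma^2$. Again \eqref{eq:small} gives \eqref{eq:frac}.

\emph{Step 5: Counting.} Call $\theta\in\mathcal G$ \emph{good} if its segments are regular for all $v$ in Step 3. There are at most $Cs^d$ such $v$, and $Cs^{d+2}\lambda^{-1/4}=C\lambda^{-1/8}\le1/2$. So at least half of the grid is good.

Let $r=\sqrt{\log(s/2)}$. Then $1\le r\le\sqrt N$ and $r^2\ge c\Lambda$. Suppose that $\theta$ is good, $\theta'\in\mathcal G$ and $|F(\theta)-F(\theta')|\le r$. By \eqref{eq:nec}, $|\theta-\theta'|\le s\delta$, and \eqref{eq:lin} improves this to $|\theta-\theta'|\le Cr\delta$. A set of diameter $r$ therefore contains the images of at most $Cr^d$ good points. The covering in Step 2 gives
\[
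c\delta^{-d}\le|\mathcal G|/2\le Cr^d(\sqrt N/r)^m.
\]
Hence $\delta^2\ge cN^{-m/d}\Lambda^{k/d}$. Together with Step 1, this proves the lower bound.

\section{Proofs of Lemma \ref{lem:wind} and Proposition \ref{prop:any}}\label{app:wind}
Write $\|u\|=\max_j\operatorname{dist}(u_j,\Z)$.

\emph{A thickened torus.} For $u\in\R^m$, start from the one-dimensional vector $y=(\sin2\pi u_m)$. For $j=1,\ldots,m-1$ in turn, replace its first coordinate $y_1$ by the pair
\[
(2^j+y_1)(\cos2\pi u_j,\ \sin2\pi u_j).
\]
Call the result $\Psi(u)\in\R^m$. This is a trigonometric map with frequencies in $2\pi\{-1,0,1\}^m$. Before step $j$ we have $|y_1|\le2^j-1$, so the new pair has radius at least $1$. It therefore determines $y_1$ and $u_j\bmod1$ in a Lipschitz manner. Consequently
\begin{align}
|\Psi(u)-\Psi(u')|\ge c\|u-u'\|\quad\text{if }|u_m|,|u_m'|\le\tfrac15.\label{eq:psi}
\end{align}
For $a=0$, take $V=\Psi$. Now let $a\ge1$ and $\zeta=cA^{-a/n}\le1/2$.

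\emph{Choice of slopes.} We use averaging, as in the Minkowski--Hlawka theorem. Let $B$ be an $n\times a$ matrix with last row $(1,\beta_2,\ldots,\beta_a)/(10aA)$. Take the $\beta_i$ and all entries of the other rows to be independent and uniform on $[0,1]$. We count the nonzero $q\in\Z^a$ with $|q|_\infty\le3A$ and $\|Bq\|<\zeta$.

For a fixed $q\neq0$, the first $n-1$ coordinates of $Bq$ are independent and uniform modulo $1$. They contribute a probability $(2\zeta)^{n-1}$. The last coordinate has modulus at most $3/10$, so the remaining condition is
\[
\Big|q_1+\sum_{i\ge2}\beta_iq_i\Big|<10aA\zeta.
\]
For fixed $(q_2,\ldots,q_a)$, the expected number of admissible $q_1$ is at most $20aA\zeta$. Indeed, the sum is uniform modulo $1$ if this vector is nonzero, and otherwise $q_1=0$ is excluded. The expected total is thus at most $CA^a\zeta^n$, which is below $1$ for small $c$. Fix a matrix $B$ for which the count is zero.

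\emph{The map.} Put $\eta=\zeta/8$, $U(x,y)=(x,Bx+y)$ and $V=\Psi\circ U$. On $[-A,A]^a\times[-\eta,\eta]^n$, the last coordinate of $U$ has modulus at most $1/5$. Suppose that
\[
\varepsilon=\|U(x,y)-U(x',y')\|<\frac{\zeta}{2(a+1)}.
\]
Write $x-x'=q+v$ with $q\in\Z^a$ and $|v|_\infty\le\varepsilon$. Then $|q|_\infty\le3A$ and $\|Bq\|\le\varepsilon+a\varepsilon+\zeta/4<\zeta$, so $q=0$. The vector $Bv+y-y'$ has sup norm below $1/2$, and hence at most $\varepsilon$. Therefore $|x-x'|+|y-y'|\le C\varepsilon$. With \eqref{eq:psi}, this proves Lemma \ref{lem:wind}.

\emph{Proof of Proposition \ref{prop:any}.} If $b|\xi|\le1/2$, then
\[
|\E e^{\mathrm i\langle\xi,W\rangle}|\ge\tfrac34\cos\tfrac12-\tfrac14>\tfrac25.
\]
Let $P$ be a trigonometric map with such frequencies, whose coefficients have norms summing to at most $C$. Dividing each coefficient by $\E e^{\mathrm i\langle\xi,W\rangle}$ gives a real map $Q$ with $|Q|\le C$ and $\E Q(\theta+W)=P(\theta)$. By \eqref{eq:real}, some quantizer has $p_j=1/M+\kappa P_j$. We also use the elementary bound
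\begin{align}
y\le CN^{-1/2}e^{Ny^2/(16m)},\qquad y\ge0.\label{eq:elem}
\end{align}

First take $P_j(\theta)=\sin(\theta_j/(1+2b))$ for $j\le d$, and $P_j=0$ otherwise. Then $|\theta-\theta'|\le C(1+b)|p(\theta)-p(\theta')|$. By \eqref{eq:elem} and Lemma \ref{lem:sep}(b), the MSE is at most $C(1+b^2)/N$. This settles the case $k=0$.

For $k\ge1$, let $A=c_*\min\{1/b,(N/\log N)^{k/(2d)}\}$, with $c_*\le1$ a small constant. If $A<1$, then $b>c_*$ or $N$ is bounded, and the preceding bound suffices. Otherwise apply Lemma \ref{lem:wind} with $a=d$, and take $P(\theta)=V(A\theta,0)$. Its frequencies satisfy $b|\xi|\le1/2$ when $c_*$ is small.

Let $y=|p(\theta)-p(\theta')|$. By \eqref{eq:wind}, either $y\ge cA|\theta-\theta'|$ or $y\ge c\,c_*^{-d/k}\sqrt{(\log N)/N}$. In the second case, for small $c_*$,
\[
e^{Ny^2/(16m)}\ge N^{m/(2d)}\ge A\sqrt N.
\]
In both cases \eqref{eq:suf} holds with $\delta=C/(A\sqrt N)$. Lemma \ref{lem:sep}(b) completes the proof.

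\section{Proof of Lemma \ref{lem:curve}}\label{app:curve}
Let $n=k+1$ and $\varepsilon=\sqrt\Lambda/\lambda<1$. We build the curve at unit scale and then dilate it by $\lambda$. Call a unit-speed curve $y$ \emph{tame} if $y'$ is $C$-Lipschitz and
\begin{align}
|y(t)-y(t')|\ge c\min\{|t-t'|,\varepsilon\}.\label{eq:tame}
\end{align}

\emph{Step 1: A double spiral.} Let $G:[0,\infty)\to[0,1)$ vanish outside $(\frac15,\frac45)$, equal $(1+\varepsilon^2)^{-1/2}$ on $[\frac25,\frac35]$, and interpolate linearly in between. Put
\[
q=\frac G{\sqrt{1-G^2}}\le\frac1\varepsilon,\qquad\omega(s)=-\int_s^1\frac{q(u)}u\ud u.
\]
Consider the plane curve $s\mapsto se^{\mathrm i\omega(|s|)}$, $s\in\R$. It is straight for $|s|\le\frac15$ and follows the real axis for $|s|\ge\frac45$. Its speed is $\sqrt{1+q^2}=(1-G^2)^{-1/2}$ and its tangent angle is $\omega+\arcsin G$, both evaluated at $|s|$. Its curvature therefore has modulus $|G/|s|+G'|\le10$. Its length inside the unit disc is $2l$, where
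\[
\max\{1,1/(5\varepsilon)\}\le l\le2/\varepsilon.
\]

Take two points, with parameters $s,s'$, at distance $D<\varepsilon/20$. Their radii differ by at most $D$, so their values of $\omega$ differ by some $\Delta\le5D/\varepsilon<1/4$. If $ss'<0$, the points subtend an obtuse angle at the origin. Then $|s|,|s'|\le D$, and both lie on the central straight piece. Otherwise we may assume $0\le s\le s'$. Then $D\ge s'\sin\Delta\ge s'\Delta/2$, and the arc between the points has length at most $(s'-s)+s'\Delta\le3D$. So the curve is tame when parametrized by arc length.

For an integer $K\ge1$, insert $K$ copies of this spiral into the real axis, in adjacent unit discs that cover $[-K,K]$. The resulting curve $\tau_K$ is tame, because two points at distance below $\varepsilon/20$ lie in one disc or on one straight piece. Parametrize it so that it maps $[-lK,lK]$ into $[-K,K]\times[-1,1]$, and maps the two remaining rays onto the rest of the axis.

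\emph{Step 2: Filling a cube.} Let $b=\lfloor l\rfloor\ge l/2$. Start from $y(t)=t$. For $j=1,\ldots,k$ in turn, replace the first coordinate $y_1$ by the pair $\tau_{b^{k-j}}(y_1)$. Each replacement preserves unit speed, increases the curvature by at most $10$, and preserves \eqref{eq:tame} with a smaller constant.

We have $b^{k-j+1}\le lb^{k-j}\le2b^{k-j+1}$. By induction, after step $j$ the curve consists of an arc in $[-b^{k-j},b^{k-j}]\times[-1,1]^j$ and the two remaining rays of the first axis. The arc has initial length $2b^k$, and step $j$ adds at most $2b^{k-j+1}$ to it.

We obtain a tame curve in $\R^n$, which we call a \emph{coil}. It follows the first axis outside $[-1,1]^n$, and its length inside that cube is of order $\varepsilon^{-k}$.

\emph{Step 3: A path with unequal spacings.} We use the discrete Hilbert path \cite{AN}. For $J\ge1$, it visits each point of $\{0,\ldots,2^J-1\}^n$ once, moves by unit steps, and visits the points of every dyadic subcube consecutively.

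Let $v(i)$ be the exponent of $2$ in $i$. Define $S(0)=0$ and $S(i)-S(i-1)=10(1+v(i))$, so that $S(2^J-1)\le20\cdot2^J$. Apply $S$ to each coordinate of the Hilbert path, and join consecutive vertices by straight edges. Call the resulting polygonal path $\Pi$. We claim that
\begin{align}
|y-y'|_\infty\le r\ \Longrightarrow\ \operatorname{arc}_\Pi(y,y')\le Ce^{Cr}\label{eq:poly}
\end{align}
for $y,y'\in\Pi$ and $r>0$, where $\operatorname{arc}_\Pi$ is distance along $\Pi$.

Let $j=\lceil r\rceil$. A \emph{block} is the set of vertices coming from one dyadic subcube of side $2^{\min\{j,J\}}$. Vertices in different blocks are more than $r$ apart in the sup norm. Vertices in one block are joined by an arc of length at most $10j2^{nj}$. A \emph{wall} is a slab of the form $\{x:S(i-1)<x_a<S(i)\}$. Each point of $\Pi$ lies in at most one wall, and vertices lie in none.

Suppose first that no wall contains both points. If $y$ is in a wall, slide it along its edge to the vertex on the side of $y'$. This moves it by at most $r$ and does not increase its distance to $y'$. Then do the same for $y'$. The two resulting vertices lie in one block, which gives \eqref{eq:poly}.

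Suppose next that both points lie in one wall. If they are on the same edge, \eqref{eq:poly} is clear. Otherwise they are on two parallel edges crossing that wall. The lower endpoints of these edges are within $r$ of each other, so they share a block, and the same holds for the upper endpoints. Blocks are visited consecutively, so at most one edge joins two different blocks. All four endpoints therefore lie in one block, and \eqref{eq:poly} follows.

\emph{Step 4: Assembly.} Place a cube of half-width $1$ at every vertex and every edge midpoint of $\Pi$. The centers are at least $5$ apart in the sup norm. Each concentric cube of half-width $2$ meets only the edges through its center. In the vertex cubes, round each corner by a quarter circle of radius $1$. In the midpoint cubes, replace the edge by a coil.

The resulting unit-speed curve $y$ is tame. To see this, take two of its points at distance less than $1$. If one lies in a cube, both lie in the concentric larger cube, where the curve is a coil, a rounded corner or a line. Otherwise both lie on the same straight piece.

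Each cube contains length at most $C\varepsilon^{-k}$. Apply \eqref{eq:poly} after moving any point that lies in a cube to its center. This gives
\begin{align}
|t-t'|\le C\varepsilon^{-k}\exp(C|y(t)-y(t')|).\label{eq:glob}
\end{align}
The curve has length at least $c2^{nJ}\varepsilon^{-k}$ and satisfies $|y|_\infty\le22\cdot2^J$.

Choose the largest $J$ with $22\lambda2^J\le w$, and set $z(t)=\lambda y(t/\lambda)$. Then $z'$ is $(C/\lambda)$-Lipschitz, and the length of $z$ is at least
\[
c\lambda(w/\lambda)^{k+1}\varepsilon^{-k}=cw^{k+1}\Lambda^{-k/2}.
\]
Let $r=|z(t)-z(t')|$. By \eqref{eq:tame}, either $|t-t'|\le Cr$ or $r\ge c\sqrt\Lambda$. In the second case $\lambda\le e^{Cr^2}$, and \eqref{eq:glob} gives $|t-t'|\le C\lambda^{k+1}e^{Cr}\le Ce^{Cr^2}$. This proves \eqref{eq:curve}.

\section{Proof of Theorem \ref{thm:main}: upper bound}\label{app:upper}
The estimator $h=0$ has MSE at most $d$. By Chebyshev's inequality, Proposition \ref{prop:any} applies with $b=2\sigma\sqrt d$. It proves the bound if $k=0$, if $N$ is bounded, or if $\lambda>N^{1/(4m)}$. So assume that $k\ge1$, that $N$ is large, and that $\lambda\le N^{1/(4m)}$.

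\emph{Step 1: Parameters.} Set
\[
R=c_0\sqrt N,\qquad L^d=c_1R^m\Lambda^{-k/2},\qquad A=L/R,
\]
where $c_0\le1/2$ and $c_1\le1$. We fix $c_1$ first, then $c_0$, and finally the lower bound on $N$. The constants $c,C$ in Steps 1 and 2 do not depend on $c_0$.

For large $N$ we have $A\ge1$. Apply Lemma \ref{lem:wind} with $a=d-1$ and $n=k+1$, and put $w=\eta R$. Then
\[
w^{k+1}=cR^m/L^{d-1}=(c/c_1)L\Lambda^{k/2}.
\]
Choose $c_1$ so that $w^{k+1}\ge L$ and so that the length bound in Lemma \ref{lem:curve} is at least $2L$. For large $N$ we have $w\ge R^{1/m}\ge44\lambda$, so that lemma applies, and also $\lambda\le R$.

Parametrize a piece of the curve $z$ by $[-L,L]$, and extend it to $\R$ by tangent rays. Then \eqref{eq:H} defines $H$ on all of $\R^d$. We have $|H|\le CR$, and the derivative of $H$ is $(C/\lambda)$-Lipschitz. Moreover,
\begin{align}
|x-x'|\le C\exp\big(C|H(x)-H(x')|^2\big)\label{eq:Hsep}
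\end{align}
on $[-L,L]^d$. To see this, let $r=|H(x)-H(x')|$. If $r\ge cw$, then $|x-x'|\le CL\le Cr^{k+1}$. Otherwise \eqref{eq:wind} bounds $|z(x_1)-z(x_1')|$ and each $|x_j-x_j'|$, $j\ge2$, by $Cr$, and \eqref{eq:curve} applies.

\emph{Step 2: Deconvolution.} The rescaled noise $LW$ has variance $\tau^2=L^2\sigma^2\le c_0^2\lambda\nu_N$ in each coordinate. We construct a Borel map $G$ such that, for all $x$,
\begin{align}
|G(x)|\le CR,\qquad|\E G(x+LW)-H(x)|\le C.\label{eq:deconv}
\end{align}

\emph{Laplacian noise.} Here $\tau^2\le\lambda R\le R^2$. Take
\[
G=\prod_{j=1}^d\Big(1-\frac{\tau^2}2\partial_j^2\Big)H,
\]
with $G=0$ on the null set where $z''(x_1)$ does not exist. The Laplacian density is the fundamental solution of this operator, so $\E G(x+LW)=H(x)$. By \eqref{eq:H}, terms without $\partial_1^2$ are bounded by $CR$ times a power of $\tau^2/R^2$. Terms with $\partial_1^2$ are bounded by $C\tau^2/\lambda$ times such a power. Hence $|G|\le CR$.

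\emph{Gaussian noise.} Fix a smooth, real, even function $\chi$ supported in the unit ball, with $\chi(0)=1$. For $\rho\ge0$, let $\psi_\rho$ have Fourier transform $\chi(\xi)e^{\rho|\xi|^2/2}$. Then $\psi_\rho$ is real and even and has integral $1$. Repeated integration by parts in the inversion formula gives
\[
\int|y|^2|\psi_\rho(y)|\ud y\le C(1+\rho)^Ce^{\rho/2}\le Ce^\rho.
\]
Let $H_\rho(x)=\int H(x-\sqrt\lambda\,y)\psi_\rho(y)\ud y$. The linear term in the Taylor expansion of $H$ integrates to zero, and the remainder is at most $C|y|^2$. Thus $|H_\rho-H|\le Ce^\rho$.

Take $G=H_\rho$ with $\rho=\tau^2/\lambda\le\frac14\log N$. For large $N$, $|G|\le CR+CN^{1/4}\le CR$. Averaging over the noise cancels the factor $e^{\rho|\xi|^2/2}$. So $\E G(x+LW)=H_0(x)$, which is within $C$ of $H(x)$. This proves \eqref{eq:deconv}.

\emph{Step 3: The quantizer.} Use \eqref{eq:real} with $Q(x)=G(Lx)/R$. By \eqref{eq:Hsep} and \eqref{eq:deconv},
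\[
|\theta-\theta'|\le\frac CL\exp\big(Cc_0^2N|p(\theta)-p(\theta')|^2\big),
\]
with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0^2\le1/(16m)$. Lemma \ref{lem:sep}(b) then bounds the MSE by $C/L^2\le CN^{-m/d}\Lambda^{k/d}$.

\section{Proof of Theorem \ref{thm:const}}\label{app:const}
The map $g\mapsto2\sqrt g$, taken coordinatewise, carries the simplex onto the positive orthant $\mathcal S$ of a $d$-dimensional sphere of radius $2$. The volume of $\mathcal S$ is $\mathcal V$. Put $a_0=\mathcal V^{1/d}/2$, so that $\phi_d=d/a_0^2$.

\emph{Part (a), lower bound.} Xie and Barron \cite{XB} proved that, for distributions $g$ on $d+1$ symbols,
\[
\min_P\max_gD(g^{\otimes N}\|P)=\frac d2\log\frac N{2\pi e}+\log\mathcal V+o(1).
\]
This bounds the mutual information between $\theta$ and $\boldsymbol Y$ for every prior and quantizer. Let $\theta$ be uniform on $\Theta$, and suppose the MSE is at most $\delta^2$. The maximum-entropy property of the Gaussian shows that the mutual information is at least $d\log2-\frac d2\log(2\pi e\delta^2/d)$. Comparing the two bounds gives $N\delta^2\ge\phi_d-o(1)$.

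\emph{Part (a), achievability.} Fix $a,\varepsilon>0$ with $(1+\varepsilon)a<a_0$. Cover all but an arbitrarily small volume of the interior of $\mathcal S$ by finitely many disjoint smooth charts, each distorting lengths by a factor of at most $1+\varepsilon$. Their total coordinate volume can be made to exceed $(2a)^d$. For a large integer $q$, they then contain $q^d$ disjoint closed coordinate cubes of side $2a/q$.

Partition $\Theta$ into $q^d$ equal subcubes. Dilate each by $a$ and place it in one of the coordinate cubes. This defines a Borel map $u:\Theta\to\mathcal S$, and we take $\gamma_j=u_j^2/4$ on $\Theta$.

Let $\hat u$ be twice the square root of the empirical distribution of $\boldsymbol Y$. The FC selects the coordinate cube nearest to $\hat u$, inverts its chart and the dilation, and projects onto $\Theta$. It outputs $0$ if $\hat u$ is outside that chart. Uniformly in $\theta$, the correct cube is selected and inverted except with exponentially small probability. The delta method and Hoeffding's inequality give $N\E|\hat u-u(\theta)|^2\to d$, also uniformly. Hence $\limsup_NN\risk(N,0)\le(1+\varepsilon)^2d/a^2$. Let $\varepsilon\to0$ and $a\to a_0$.

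\emph{Part (b).} Take $\gamma_1(x)=(1+\sin\omega x)/2$ on all of $\R$, with $0<\omega<\pi/2$. Then $g_1(\theta)=(1+\beta\sin\omega\theta)/2$, where $\beta=e^{-\omega^2\sigma^2/2}$. Clip the empirical frequency to $g_1(\Theta)$ and invert $g_1$. The delta method gives
\[
\limsup_NN\risk(N,\sigma)\le\max_{|\theta|\le1}\frac{1-\beta^2\sin^2\omega\theta}{\beta^2\omega^2\cos^2\omega\theta}.
\]
The right side tends to $\omega^{-2}$ as $\sigma\to0$. Let $\omega\to\pi/2$ and use part (a).

\emph{Part (c), a limiting embedding.} Fix $\sigma>0$, and let $K=\liminf_NN\risk(N,\sigma)$, which is finite by Theorem \ref{thm:main}. Along a subsequence, choose quantizers $\gamma^{(N)}$ and estimators with worst-case MSE at most $(K+o(1))/N$. We may assume that $\gamma^{(N)}\to\gamma$ weak-$*$ in $L^\infty$. Then $g^{(N)}\to g$ uniformly on $\Theta$, together with all derivatives.

The Fisher matrices $I_N$ of one message converge uniformly to the Fisher matrix $I$ of $g$. Indeed, each $g_j$ is either positive or identically zero. In the second case, the Cauchy--Schwarz inequality bounds the contribution of symbol $j$ to $\tr I_N$ by $\sigma^{-4}\E[|W|^2\gamma_j^{(N)}(\theta+W)]$, which tends to zero uniformly.

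Let $\mu$ be a smooth prior, compactly supported in the interior of $\Theta$, with finite Fisher matrix $I_\mu$. The van Trees inequality \cite{VT} states that the Bayes MSE is at least $\tr[(N\int I_N\ud\mu+I_\mu)^{-1}]$. Let $N\to\infty$, and then let $\mu$ concentrate at a point. This shows that $I(\theta)$ is nonsingular and that $\tr[I(\theta)^{-1}]\le K$ at every interior point. In particular all $g_j$ are positive, and $p$ is a local diffeomorphism.

The map $p$ is also injective on the interior. Suppose that $p(\theta)=p(\theta')$ with $\theta\ne\theta'$. The inverse function theorem and $C^1$ convergence give $\theta_N'\to\theta'$ with $p^{(N)}(\theta_N')=p^{(N)}(\theta)$. This contradicts \eqref{eq:nec}.

Thus $u=2\sqrt g$ embeds the open cube in $\mathcal S$, and $(Du)^{\mathsf T}Du=I$. The singular values $s_1,\ldots,s_d$ of $Du$ satisfy
\begin{align}
\sum_is_i^{-2}\le K,\qquad\int_\Theta\prod_is_i\ud\theta\le\mathcal V=(2a_0)^d.\label{eq:sv}
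\end{align}

\emph{Part (c), curvature.} If (c) fails, there are embeddings $u_n$ that satisfy \eqref{eq:sv} with $K_n\to d/a_0^2$. Let $J_n=\prod_is_i$ be their Jacobians. The arithmetic-geometric mean inequality gives $J_n\ge(d/K_n)^{d/2}\to a_0^d$, while the average of $J_n$ is at most $a_0^d$. Hence $J_n\to a_0^d$ in $L^1$, and almost everywhere along a subsequence.

Since every $s_i\ge K_n^{-1/2}$, we have $\max_is_i\le CJ_n$. The equality case of the mean inequality now forces $s_i\to a_0$ almost everywhere. Uniform integrability gives $\max_is_i\to a_0$ in $L^1$.

By the Rellich theorem, a further subsequence of $u_n$ converges in $L^1$ and almost everywhere to a map $u_\infty$ into the sphere. Its weak derivative in every unit direction is bounded by $a_0$. So its Lipschitz representative stretches the length of any segment by a factor of at most $a_0$. It therefore maps the unit ball $\mathcal B\subset\Theta$ into a spherical cap of geodesic radius $a_0$.

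Fix $\varepsilon>0$. By Egorov's theorem, for large $n$ the map $u_n$ sends all of $\mathcal B$, apart from a set of volume $\varepsilon$, into the concentric cap of radius $a_0+\varepsilon$. Since $u_n$ is injective and $J_n\to a_0^d$ in $L^1$, that cap has volume at least $a_0^d(\operatorname{vol}\mathcal B-\varepsilon)$.

Letting $\varepsilon\to0$, a cap of radius $a_0$ would have at least the volume of a Euclidean ball of the same radius. In polar coordinates, their volume elements are $(2\sin(t/2))^{d-1}$ and $t^{d-1}$. For $d\ge2$ the first is strictly smaller, which is a contradiction.

\begin{thebibliography}{99}
\bibitem{CV} H.~Chen and P.~K. Varshney, ``Performance limit for distributed estimation systems with identical one-bit quantizers,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~1, pp.~466--471, 2010.

\bibitem{KCV} S.~Kar, H.~Chen, and P.~K. Varshney, ``Optimal identical binary quantizer design for distributed estimation,'' \emph{IEEE Trans. Signal Process.}, 2012, arXiv:1205.6907.

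\bibitem{VTS} P.~Venkitasubramaniam, L.~Tong, and A.~Swami, ``Quantization for maximin ARE in distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~7, pp.~3596--3605, 2007.

\bibitem{VHCV} A.~Vempaty, H.~He, B.~Chen, and P.~K. Varshney, ``On quantizer design for distributed Bayesian estimation in sensor networks,'' arXiv:1407.7152.

\bibitem{ZBKL} J.~Zhang, R.~S. Blum, L.~Kaplan, and X.~Lu, ``A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data,'' arXiv:1605.07679.

\bibitem{CW} T.~T. Cai and H.~Wei, ``Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms,'' arXiv:2001.08877.

\bibitem{KD} A.~Kipnis and J.~C. Duchi, ``Mean estimation from one-bit measurements,'' arXiv:1901.03403.

\bibitem{Sh} C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE}, vol.~37, no.~1, pp.~10--21, 1949.

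\bibitem{VC} V.~A. Vaishampayan and S.~I.~R. Costa, ``Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.

\bibitem{TK} M.~Taherzadeh and A.~K. Khandani, ``Single-sample robust joint source-channel coding: Achieving asymptotically optimum scaling of SDR versus SNR,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.

\bibitem{KR} M.~Kleiner and B.~Rimoldi, ``Asymptotically optimal joint source-channel coding with minimal delay,'' arXiv:0904.1281.

\bibitem{AN} J.~Alber and R.~Niedermeier, ``On multidimensional curves with Hilbert property,'' \emph{Theory Comput. Syst.}, vol.~33, pp.~295--312, 2000.

\bibitem{XB} Q.~Xie and A.~R. Barron, ``Minimax redundancy for the class of memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~646--657, 1997.

\bibitem{VT} H.~L. Van Trees, \emph{Detection, Estimation, and Modulation Theory, Part I}. New York: Wiley, 1968.
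\end{thebibliography}

\end{document}
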